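# Escaping Saddle Points in Parallel: Distributed Training of Embeddings in Polylogarithmically Many Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Embeddings of words and graph nodes are trained by running gradient descent on a nonconvex sum over the edges of a large graph. On a cluster, the cost of this training depends on the number of synchronization rounds. Existing guarantees for escaping saddle points on such objectives need a number of rounds that is linear in the number of nodes.

This paper shows that polylogarithmically many rounds suffice. We add a local rule, *Clip-and-Halt*, to noisy gradient descent: a node that moves too far during a phase is held fixed until the next phase. On every graph, the method reaches approximate second-order stationarity outside an arbitrarily small weighted fraction of the nodes. This holds for any number of hosts, edge partition and edge order. The theorem covers a general class of smooth functions, on which gradient descent with small perturbations can require linearly many rounds. For Skip-gram with a soft norm cap $B$, training in dimension $N$ comes within $O(B^4/N)+\varepsilon$ of the best embedding of norm at most $B$ in any dimension, on every corpus. We also obtain a constant-rank Burer–Monteiro method for Max-Cut with polylogarithmically many iterations.

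## 1 Introduction

Skip-gram [2] and its relatives learn one short vector per object from a collection of labeled pairs. Gill et al. [1] cast this training as graph analytics. Vectors sit on nodes, samples are edges, and hosts apply an edge operator to their own edges between synchronizations. In their experiments, distributed training matched the accuracy of shared-memory training.

Their convergence proof uses the premise that the gradient vanishes only at the optimum. The Skip-gram gradient also vanishes elsewhere, for example at the all-zero model. This leaves the central question open: can a graph computation of this kind reach a nearly optimal embedding in few rounds?

The obstacle is the number of saddle points. Standard analyses [3] show that noise lets gradient descent escape along some direction of negative curvature. On a graph with node set $V$, that direction may involve a single node, so that the escape improves the average loss by only about $1/|V|$. The resulting bounds are linear in $|V|$. The same factor appears in the guarantees for low-rank methods on Max-Cut [4, 5].

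We replace this factor by a polylogarithm.

- **Parallel escape (Theorem 1).** Clip-and-Halt reaches approximate second-order stationarity outside a small set of nodes in polylogarithmically many rounds. Each node acts on its own displacement only. There are no Hessian computations or global tests.
- **Global guarantee for embeddings (Theorem 2).** On every corpus and from every bounded initialization, distributed Skip-gram training with a norm cap becomes nearly optimal in polylogarithmically many rounds. The required dimension does not depend on the vocabulary.
- **Limits (Section 5).** Theorem 1 fails for plain gradient descent with small perturbations. Without the cap, Skip-gram has bad local minima in every dimension. Local methods need logarithmically many rounds.

Section 2 fixes the setting, and Section 3 gives the algorithm. Section 4 states the guarantees, which Section 5 compares with known bounds and with lower bounds. Sections 6 and 7 discuss related work and conclude. All proofs are in the appendix.

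## 2 Background

### 2.1 Gradient Descent and Saddle Points

A model $z$ assigns a vector $z_u\in\mathbb R^N$ to each node $u\in V$. Nodes have weights $p_u>0$ that sum to 1, and $p(U)=\sum_{u\in U}p_u$. With $|\cdot|$ the Euclidean length, put

$$\langle z,w\rangle=\sum_u p_u\,z_u\cdot w_u,\qquad \|z\|=\langle z,z\rangle^{1/2},\qquad \|z\|_\infty=\max_u|z_u|.$$

Gradients, Hessians and operator norms on models refer to this inner product. Note that $\|z\|\le\|z\|_\infty$. We measure problem size by $n=N/\min_u p_u\ge N|V|$.

Let $Z=\{z:\|z\|_\infty\le R\}$, where $R=\infty$ is allowed. The objective $F$ is $C^2$ near $Z$, and for some $L\ge1$ and all $z,z'\in Z$,

$$\|\nabla^2F(z)\|\le L,\qquad \|\nabla^2F(z)-\nabla^2F(z')\|\le L\|z-z'\|_\infty. \tag{1}$$

Fix a tolerance $\gamma\in(0,1]$. A set $S\subseteq V$ is *settled* at $z$ if

$$\|1_S\nabla F(z)\|\le\gamma\quad\text{and}\quad \langle w,\nabla^2F(z)w\rangle\ge-\gamma\|w\|^2\ \text{ for all $w$ supported on $S$}.$$

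The *defect* $\nu(z)\in[0,1]$ is the least value of $p(V\setminus S)$ over settled sets $S$. Defect zero is ordinary approximate second-order stationarity.

### 2.2 Graph Objectives

Take a multigraph with $m$ edges, degrees $d_u\ge1$ and no loops. For $e=(u,v)$, write $z_e=(z_u,z_v)$. A *graph objective* is

$$F(z)=\frac1{2m}\sum_e f_e(z_e),\qquad p_u=\frac{d_u}{2m},\qquad\text{so that}\quad \nabla F(z)_u=\frac1{d_u}\sum_{e\ni u}\partial_uf_e(z_e).$$

Each $f_e$ is $C^2$. On pairs of vectors of length at most $R+1$, we require its Euclidean gradient and Hessian to have norm at most $L$, and its Hessian to be $L$-Lipschitz for $\|\cdot\|_\infty$. Since $\sum_e|w_e|^2=2m\|w\|^2$, condition (1) follows on every graph. Here $n\le2mN$.

### 2.3 Training Embeddings

In Skip-gram, each word contributes two nodes: its embedding vector and its training vector. Each positive or negative sample is an edge with label $y_e=\pm1$ and loss $\ell_e(z_u\cdot z_v)$, where $\ell_e(x)=\ln(1+\exp(-y_ex))$. We treat the samples as fixed. More generally, we allow any convex $C^3$ losses with $|\ell_e'|,|\ell_e''|,|\ell_e'''|\le1$.

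For $B\ge1$, let $\mathrm{OPT}_B$ be the least average loss over embeddings of any dimension with all $|z_u|\le B$. For $\lambda\ge1$, we train with the *soft norm cap* $\varphi(r)=\frac{\lambda B^2}{3}(r/B^2-1)_+^3$:

$$F(z)=\frac1m\sum_{e=(u,v)}\Big[\ell_e(z_u\cdot z_v)+\varphi(|z_u|^2)+\varphi(|z_v|^2)\Big]. \tag{2}$$

For Skip-gram, $\lambda=1$ suffices. This is a graph objective with $R=2B$ and $L=C_1\lambda B^3$, for an absolute constant $C_1\ge18$. Let $F^*$ be its minimum over all dimensions. The average loss is at most $F$, and $F^*\le\mathrm{OPT}_B$.

## 3 Distributed Training

### 3.1 Overview

Given a target defect $\mu\in(0,1]$ and a sufficiently large absolute constant $C_0$, set

$$s=\frac{C_0}{\gamma}\ln\frac{2Ln}{\gamma\mu},\quad \delta=\frac1{80Ls},\quad K=\lceil4500L^3s^3\rceil,\quad \tau=2Ks,\quad \beta=\frac{\delta\mu}{6\tau},\quad \theta=\frac{\delta^2}{2\tau}.$$

Choose a learning rate $\alpha\in[\beta^2,1/(2L)]$, and put $a=\lceil s/\alpha\rceil$ and $\zeta=\alpha\beta/\sqrt N$. Then $s\le\alpha a<\alpha(a+1)\le2s$.

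An update map $\Phi$ is *admissible* if it is $C^1$ near $Z$ and, for all $z\in Z$,

$$\|\Phi(z)-z+\alpha\nabla F(z)\|_\infty\le\alpha\beta,\qquad \|D\Phi(z)-I+\alpha\nabla^2F(z)\|\le\alpha\beta, \tag{3}$$

and $\|\Phi(z)\|_\infty\le R-\alpha\beta$. When $R=\infty$, the exact gradient step is admissible. The map may change between rounds according to a schedule fixed in advance.

**Algorithm 1: one phase of Clip-and-Halt.**

1. Record the *anchor* $x\leftarrow z$ and activate all nodes: $S\leftarrow V$.
2. Repeat the following *window* $K$ times.
   - Set $T\leftarrow\emptyset$. Each $u\in S$ independently draws $\xi_u$ uniformly from $[-\zeta,\zeta]^N$.
   - For rounds $t=0,\dots,a$:
     - Compute $y\leftarrow\Phi(z)$. If $t=0$, add $\xi_u$ to $y_u$ for each $u\in S$.
     - For each $u\in S$ with $|y_u-x_u|<\delta$, set $z_u\leftarrow y_u$.
     - *Clip* every other $u\in S$: set $z_u\leftarrow x_u+\delta\frac{y_u-x_u}{|y_u-x_u|}$ and add $u$ to $T$.
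   - *Halt* the clipped nodes: $S\leftarrow S\setminus T$.

Training consists of successive phases. Each new $z_u$ lies between $x_u$ and $y_u$, so the model stays in $Z$.

### 3.2 Model Synchronization

For a graph objective, one round is a bulk-synchronous pass over the edges. The edges are partitioned among any number of hosts. Each host starts with local copies of the vectors it needs and processes its edges in any order. On edge $e$, it subtracts $(\alpha/d_u)\,\partial_uf_e$ from its copy of each endpoint $u$, evaluating both derivatives at its current local values.

The master of each node then adds the changes from all hosts to $z_u$. This defines $\Phi(z)_u$. The master also applies Algorithm 1, so it discards the changes to a halted node. Clipping and halting need no extra messages.

**Lemma 1.** *With $\alpha=\beta/(3L^2)$, this map satisfies (3). For objective (2), it is admissible.*

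## 4 Clip-and-Halt

Suppose most nodes sit at a saddle point while a few keep moving. The moving nodes barely change $F$, but they can change the Hessian by a constant in operator norm. They can even react to the injected noise and cancel its growth, as Proposition 1 below shows.

Clipping keeps the Hessian nearly constant during a phase. Halting removes the nodes that interfere with the growth of the noise. Halting only at the end of a window makes the outcome of that window a Lipschitz function of its noise, which the proof needs.

**Lemma 2.** *A phase with anchor $x$, final model $x'$ and final active set $S$ has three properties.*

1. $F(x')\le F(x)-\theta\big(p(V\setminus S)-\mu/4\big)$.
2. $\|1_S\nabla F(x)\|\le\gamma$.
3. *With probability at least $1-\mu/4$, every $w$ supported on $S$ satisfies $\langle w,\nabla^2F(x)w\rangle\ge-\gamma\|w\|^2$.*

Property 3 is the main step. Let $H_S$ be the Hessian at the anchor, restricted to the active nodes. We track the potential $\operatorname{tr}(I-\alpha H_S)^{2a}$, which counts all unstable directions together. If the clipped nodes carried little of this potential, a window would act on its noise almost like an expanding linear map. Integration by parts shows that a bounded map cannot do this on average. Each window therefore removes a definite fraction of the potential in expectation, however few nodes it halts.

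**Theorem 1.** *Let $F$ satisfy (1), and let the updates be admissible. Then every phase satisfies*

$$\mathbb E[F(x')\mid x]\le F(x)-\theta\big(\nu(x)-\mu/2\big). \tag{4}$$

*Suppose the initial model $z^0\in Z$ has $F(z^0)-\inf_ZF\le\Delta$, where $\Delta\ge1$. Then a uniformly random anchor among the first $\lceil2\Delta/(\theta\mu)\rceil$ has expected defect at most $\mu$. These phases take $O(\Delta L^8s^{10}/(\mu\alpha))$ rounds.*

For fixed $L,\Delta,\gamma,\mu$, this is $O(\log^{10}n)$ rounds with exact gradient steps and $O(\log^{15}n)$ rounds with the edge operator.

For embeddings, small defect implies global near-optimality.

**Lemma 3.** *For objective (2) and every $z\in Z$,*

$$F(z)-F^*\le4\gamma B^2+228\lambda B^2\nu(z)+416\lambda B^4/N.$$

**Theorem 2.** *Let $\varepsilon\in(0,1)$, $\gamma=\varepsilon/(16B^2)$ and $\mu=\varepsilon/(456\lambda B^2)$. Run Algorithm 1 on (2) with the update of Lemma 1. For every graph, edge partition, edge order and initial model with $\|z^0\|_\infty\le2B$, every anchor $x$ after*

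$$\operatorname{poly}(\lambda,B,1/\varepsilon)\cdot\log^{15}(2mN)$$

*rounds satisfies*

$$\mathbb E\,F(x)\le F^*+\eta,\qquad\text{where }\ \eta=416\lambda B^4/N+\varepsilon.$$

*In particular, the expected average loss is at most $\mathrm{OPT}_B+\eta$. For Skip-gram, with $\sigma$ the logistic function and $z^*$ any fixed minimizer attaining $F^*$,*

$$\mathbb E\,\frac1m\sum_{e=(u,v)}\big(\sigma(x_u\cdot x_v)-\sigma(z^*_u\cdot z^*_v)\big)^2\le\eta/2.$$

The last bound says that a sequential run and a distributed run of the method make nearly the same predictions on the samples, regardless of their seeds and initializations.

## 5 Evaluation

Our evaluation is analytical. We compare with earlier guarantees and then examine which ingredients are needed.

### 5.1 Comparing With Known Bounds

Under (1), the Lipschitz constant of the Hessian for $\|\cdot\|$ can be as large as $L/\sqrt{\min_up_u}$. The analysis of perturbed gradient descent [3] then gives $\tilde O(\Delta L^3/(\gamma^4\min_up_u))$ rounds to reach defect zero. This bound is at least linear in $|V|$. Theorem 1 permits a small defect and improves the dependence on size exponentially.

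For the Max-Cut semidefinite program, Mei et al. [4] obtain relative error $O(1/k)$ from the rank-$k$ Burer–Monteiro factorization [6], using $O(|V|k^2)$ iterations on regular graphs. The epoch bound of Erdogdu et al. [5] is also linear in $|V|$. Both methods compute eigenvectors explicitly.

**Corollary 1.** *For every graph and $\varepsilon\in(0,1)$, Algorithm 1 with rank $O(\varepsilon^{-3})$, followed by a local normalization, gives a feasible solution of the Max-Cut semidefinite program with expected value at least $1-3\varepsilon$ times the optimum. It takes $\operatorname{poly}(1/\varepsilon)\log^{15}(2m)$ rounds, each with $O(m\varepsilon^{-3})$ work.*

### 5.2 Impact of Clip-and-Halt

Theorem 1 cannot be obtained from a better analysis of perturbed gradient descent.

**Proposition 1.** *There are absolute constants $L,c>0$ with the following property. For every $k\ge3$, some $F$ on $k+3$ equally weighted nodes, with $N=1$ and $R=\infty$, satisfies (1) and $F(0)-\inf F\le L$, yet the iteration*

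$$z\leftarrow z-\alpha\nabla F(z)+\xi^t,\qquad z^0=0,$$

*has defect at least $1/8$, for $\gamma=1/4$, throughout its first $k/(2\alpha)$ steps. This holds for every $\alpha\le c$ and all perturbations $\xi^t$ of Euclidean length at most $c\alpha$.*

This example belongs to the general class (1). It is not a Skip-gram instance.

### 5.3 Impact of the Norm Cap

**Proposition 2.** *For all $N$, $B$ and $\varepsilon>0$, there is a labeled bipartite multigraph with $\mathrm{OPT}_B\le\ln(1+e^{-B^2})+\varepsilon$ whose uncapped Skip-gram loss in dimension $N$ has a local minimum of value at least $\ln2-\varepsilon$.*

### 5.4 Synchronization Rounds

Call an algorithm *$t$-local* if its output $z_u$ depends on the labels only through edges whose endpoints are within distance $t$ of $u$. With one edge per host and a label-independent initialization, $t$ rounds of Algorithm 1 are $t$-local.

**Proposition 3.** *For every finite $R\ge1$, there are $c_R>0$ and arbitrarily large bipartite graphs with the following property. For every randomized $(c_R\log m)$-local algorithm with $\|z\|_\infty\le R$, some labeling has $\mathrm{OPT}_1<0.32$ while the algorithm's expected Skip-gram loss exceeds $0.6$.*

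## 6 Related Work

The graph formulation and the master–mirror execution model come from Gill et al. [1]. We replace their Gradient Combiner by a sum of degree-scaled updates. Scaling sparse updates by frequency is standard; see, for example, [7].

Levy and Goldberg [8] describe the Skip-gram optimum when the dimension is unrestricted. Harker and Bhaskara [9] analyze low-dimensional gradient descent for DeepWalk on stochastic block models. Theorem 2 assumes nothing about the graph, but it modifies the algorithm and compares against embeddings of bounded norm.

Our use of noise follows Jin et al. [3], and Property 1 is a form of the "improve or localize" argument [10]. Distributed and asynchronous escape from saddle points is studied in [11, 12], where the goal is second-order stationarity of the whole model.

The closest work is that of Mei et al. [4]. Lemma 3 adapts their Grothendieck-type inequality, and its test direction built from a random projection of the optimum, to convex edge losses and exceptional nodes. Matrix multiplicative weights already approximates the Max-Cut program in nearly linear time [13]. Corollary 1 shows that a local gradient method on the nonconvex factorization can match that dependence on graph size up to logarithms. Trace potentials are familiar from the same literature, and freezing coordinates at a boundary appears in discrepancy minimization [14]. To our knowledge, Theorem 1 and the argument for Property 3 are new.

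## 7 Conclusions

A local halting rule lets gradient descent escape saddle points throughout a graph in polylogarithmically many rounds. As a result, distributed training of norm-capped embeddings is nearly optimal on every corpus, in a dimension independent of the vocabulary. The exponents are large and have not been optimized, so the bounds do not predict performance at practical sizes. Whether Skip-gram itself needs the halting rule remains open.

## References

[1] G. Gill, R. Dathathri, S. Maleki, M. Musuvathi, T. Mytkowicz, O. Saarikivi. Distributed training of embeddings using graph analytics. arXiv:1909.03359.

[2] T. Mikolov, I. Sutskever, K. Chen, G. Corrado, J. Dean. Distributed representations of words and phrases and their compositionality. NIPS, 2013.

[3] C. Jin, R. Ge, P. Netrapalli, S. Kakade, M. Jordan. How to escape saddle points efficiently. ICML, 2017.

[4] S. Mei, T. Misiakiewicz, A. Montanari, R. Oliveira. Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality. COLT, 2017.

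[5] M. Erdogdu, A. Ozdaglar, P. Parrilo, N. Vanli. Convergence rate of block-coordinate maximization Burer–Monteiro method for solving large SDPs. arXiv:1807.04428.

[6] S. Burer, R. Monteiro. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. Math. Program., 2003.

[7] A. Défossez, F. Bach. AdaBatch: Efficient gradient aggregation rules for sequential and parallel stochastic gradient methods. arXiv:1711.01761.

[8] O. Levy, Y. Goldberg. Neural word embedding as implicit matrix factorization. NIPS, 2014.

[9] C. Harker, A. Bhaskara. Convergence guarantees for the DeepWalk embedding on block models. arXiv:2410.20248.

[10] C. Jin, P. Netrapalli, M. Jordan. Accelerated gradient descent escapes saddle points faster than gradient descent. COLT, 2018.

[11] B. Swenson, R. Murray, H. V. Poor, S. Kar. Distributed stochastic gradient descent: Nonconvexity, nonsmoothness, and convergence to local minima. arXiv:2003.02818.

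[12] M. Bornstein, J.-P. Liu, J. Li, F. Huang. Escaping from saddle points using asynchronous coordinate gradient descent. arXiv:2211.09908.

[13] S. Arora, S. Kale. A combinatorial, primal-dual approach to semidefinite programs. STOC, 2007.

[14] S. Lovett, R. Meka. Constructive discrepancy minimization by walking on the edges. FOCS, 2012.

[15] P. Erdős, H. Sachs. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. Wiss. Z. Univ. Halle, 1963.

[16] N. Alon, A. Naor. Approximating the cut-norm via Grothendieck's inequality. SIAM J. Comput., 2006.

## A Appendix

### A.1 Proof of Lemma 1

We have $\beta\le1/(3L^2)$, so $\alpha$ lies in the allowed range. A local copy of $u$ receives at most $d_u$ updates, each of length at most $\alpha L/d_u$. It therefore stays within $\alpha L\le1/2$ of $z_u$. Let $y^e$ be the pair of local values at which edge $e$ is evaluated. Then

$$\Phi(z)_u=z_u-\frac\alpha{d_u}\sum_{e\ni u}\partial_uf_e(y^e),$$

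so the first error in (3) is at most $2\alpha^2L^2\le\alpha\beta$.

Now differentiate with respect to $z$ in a direction $w$. Write $\dot y^e$ for the derivative of $y^e$, and put $h^e=\nabla^2f_e(y^e)\dot y^e$. For families indexed by edges, use the norm $[g]^2=\frac1{2m}\sum_e|g^e|^2$, so that $[w]=\|w\|$.

The difference $\dot y^e_u-w_u$ is $-\alpha/d_u$ times the sum of $h^{e'}_u$ over the earlier edges $e'\ni u$ on the same host. Cauchy–Schwarz gives

$$|\dot y^e_u-w_u|^2\le\frac{\alpha^2}{d_u}\sum_{e'\ni u}|h^{e'}_u|^2.$$

Summing over pairs $(e,u)$ gives $[\dot y-w]\le\alpha[h]\le\alpha L[\dot y]$, and hence $[\dot y-w]\le2\alpha L\|w\|$. It follows that $g^e=h^e-\nabla^2f_e(z_e)w_e$ satisfies $[g]\le3\alpha L^2\|w\|$. Finally,

$$\big(D\Phi\,w-w+\alpha\nabla^2F\,w\big)_u=-\frac\alpha{d_u}\sum_{e\ni u}g^e_u.$$

By Cauchy–Schwarz, this vector has norm at most $\alpha[g]\le\alpha\beta\|w\|$. This proves (3).

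For objective (2),

$$\nabla F(z)_u=\frac2{d_u}\sum_{e=(u,v)}\ell_e'(z_u\cdot z_v)\,z_v+4\varphi'(|z_u|^2)\,z_u. \tag{5}$$

On $[0,R^2]$ we have $0\le\varphi'\le9\lambda$ and $0\le\varphi''\le6\lambda$. Since $\alpha\le1/(36\lambda)$,

$$|z_u-\alpha\nabla F(z)_u|\le\big(1-4\alpha\varphi'(|z_u|^2)\big)|z_u|+2\alpha R.$$

If $|z_u|^2\ge2B^2$, then $\varphi'\ge1$ and the right side is at most $R-2\alpha R$. Otherwise it is at most $R/\sqrt2+2\alpha R\le R-2\alpha R$. Together with (3), this gives $\|\Phi(z)\|_\infty\le R-\alpha\beta$. ∎

### A.2 Proof of the Properties of Clip-and-Halt

A phase has $b=K(a+1)$ rounds, with $1\le s\le\alpha b\le\tau$. Throughout the phase, $\|z-x\|_\infty\le\delta$. In each round, $y=z-\alpha\nabla F(z)+r$ with $\|r\|\le2\alpha\beta$.

**Property 1.** The next model $z+w$ is the projection of $y$ onto a convex set that contains $z$. This set is a product of balls for the active nodes and single points for the halted ones. Thus $\langle y-z,w\rangle\ge\|w\|^2$. Using $\alpha L\le1/2$ and $\langle r,w\rangle\le\|r\|^2+\|w\|^2/4$,

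$$F(z+w)-F(z)\le\frac{\langle r,w\rangle-\|w\|^2}{\alpha}+\frac L2\|w\|^2\le-\frac{\|w\|^2}{2\alpha}+4\alpha\beta^2.$$

Each halted node reached distance $\delta$ from its anchor, so its squared step lengths sum to at least $\delta^2/b$. Summing over the rounds gives

$$F(x')-F(x)\le-\theta\,p(V\setminus S)+4\tau\beta^2,$$

and $4\tau\beta^2\le\theta\mu/4$.

**Property 2.** Nodes in the final set $S$ were never clipped. On these nodes, $x'-x$ is the sum of $-\alpha\nabla F(z)+r$ over the rounds. Since $\|\nabla F(z)-\nabla F(x)\|\le L\delta$,

$$\|1_S\nabla F(x)\|\le\frac\delta{\alpha b}+L\delta+2\beta\le4L\delta\le\gamma.$$

**Property 3.** For any $S\subseteq V$, let $H_S$ be the compression of $\nabla^2F(x)$ to vectors supported on $S$. Define

$$\Psi(S)=\operatorname{tr}(I-\alpha H_S)^{2a},\qquad\Psi(\emptyset)=0.$$

Condition on the past at the start of a window with active set $S$. All operators below act on vectors supported on $S$. Write

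$$A=I-\alpha H_S,\qquad M=A^a,\qquad\Psi=\Psi(S)=\operatorname{tr}M^2.$$

The operator $A$ is self-adjoint, with $\|A-I\|\le\alpha L\le1/2$ and $\|A^{-1}\|\le2$. Let $Q$ project onto the random set $T$ of nodes clipped in this window. Put $P=I-Q$ and $q=\operatorname{tr}(QM^2)\le\Psi$.

*Step 1: halting lowers the potential by at least $q$.* Take an orthonormal eigenbasis $(v_i)$ of $PAP$ on the range of $P$. Jensen's inequality gives

$$\Psi(S\setminus T)=\sum_i\langle v_i,Av_i\rangle^{2a}\le\sum_i\langle v_i,A^{2a}v_i\rangle=\Psi-q. \tag{6}$$

*Step 2: the Jacobian of a window.* Let $h(\xi)$ be $1_S(z-x)$ at the end of the window, as a function of the noise. This map is Lipschitz, and $\|h\|\le\delta$.

Partition the noise cube according to which nodes are clipped in which rounds. On each of the finitely many parts, $h$ agrees with the map obtained by fixing that clipping pattern. That map is $C^1$ near every point of the part. Locally Lipschitz maps have equal derivatives almost everywhere on the set where they agree. Thus, for almost every $\xi$,

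$$J:=Dh(\xi)=D_aA_a\cdots D_1A_1D_0.$$

Here $A_t$ is the compression of $D\Phi$ in round $t$, so (1) and (3) give

$$\|A_t-A\|\le\alpha(\beta+L\delta)\le\frac{\alpha}{40s}\le\frac1{20a}.$$

The operator $D_t$ is block diagonal. Its block is the identity at a node that is not clipped in round $t$. At a clipped node, it is an orthogonal projection times $\delta/|y_u-x_u|\le1$. Hence $\|D_t\|\le1$ and $D_tP=P$.

*Step 3: a pointwise lower bound.* We claim that

$$\operatorname{tr}(JM)\ge\tfrac34\Psi-15Ls\sqrt{\Psi q}. \tag{7}$$

Let $U_t=D_aA_a\cdots D_{t+1}A_{t+1}$, with $U_a=I$, and let $Y_t=A_tP-PA$. We have $JP=U_0P$ and

$$U_{t-1}PA^{t-1}-U_tPA^t=U_tD_tY_tA^{t-1}.$$

Sum over $t$, multiply by $M$ and take traces. Since $A$ and $M$ commute,

$$\operatorname{tr}(JM)=\Psi-q+\operatorname{tr}(JQM)+\sum_{t=1}^a\operatorname{tr}\big(A^{t-1}U_tD_t\cdot Y_tM\big). \tag{8}$$

Write $\|\cdot\|_{(k)}$ for the Schatten $k$-norm. Then $\|M\|_{(2)}=\sqrt\Psi$ and $\|QM\|_{(2)}=\sqrt q$. Also,

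$$Y_tM=(A_t-A)PM+QM(A-I)-(A-I)QM,$$

which gives

$$\|Y_tM\|_{(2)}\le\frac{\sqrt\Psi}{20a}+2\alpha L\sqrt q.$$

Next, $\|A\|_{(2a)}=\Psi^{1/(2a)}$, and

$$\|A_t\|_{(2a)}\le\|A_tA^{-1}\|\,\|A\|_{(2a)}\le\Big(1+\frac1{10a}\Big)\Psi^{1/(2a)}.$$

Hölder's inequality for Schatten norms states that $\|X_1\cdots X_a\|_{(2)}\le\prod_i\|X_i\|_{(2a)}$. Both $J$ and $A^tU_tD_t$ consist of $a$ factors of the form $A$ or $A_j$, together with contractions. Their Schatten 2-norms are therefore at most $e^{1/10}\sqrt\Psi$. In particular,

$$\|J\|_{(2)}\le2\sqrt\Psi,\qquad\|A^{t-1}U_tD_t\|_{(2)}\le3\sqrt\Psi.$$

Apply Cauchy–Schwarz to the traces in (8), and use $q\le\sqrt{\Psi q}$ and $\alpha a\le2s$:

$$\operatorname{tr}(JM)\ge\Psi-3\sqrt{\Psi q}-\tfrac3{20}\Psi-12Ls\sqrt{\Psi q}.$$

This implies (7).

*Step 4: an upper bound in expectation.* The operator $M$ does not depend on $\xi$. In ordinary coordinates, therefore, $\operatorname{tr}(JM)=\sum_j\partial_j(Mh)_j$, a sum of at most $n$ terms. Each coordinate of $Mh$ is at most $\delta\sqrt{\Psi/\min_up_u}$ in absolute value. Integrating the $j$-th term over $\xi_j\in[-\zeta,\zeta]$ gives

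$$\mathbb E\operatorname{tr}(JM)\le\frac{n\delta}{\zeta}\sqrt{\frac{\Psi}{\min_up_u}}\le\frac{n^{3/2}}{\beta^3}\sqrt\Psi.$$

Put $\Theta=16n^3/\beta^6$. If $\Psi\ge\Theta$, the right side is at most $\Psi/4$. Comparing with (7) then gives $\mathbb E\sqrt q\ge\sqrt\Psi/(30Ls)$. By (6),

$$\mathbb E\,\Psi(S\setminus T)\le\Big(1-\frac1{900L^2s^2}\Big)\Psi(S)\qquad\text{whenever }\Psi(S)\ge\Theta. \tag{9}$$

*Step 5: iterating over windows.* Let $\Psi_j$ be the potential after $j$ windows. It is nonincreasing by (6). So (9) shows that $\mathbb E[\Psi_j1\{\Psi_j\ge\Theta\}]$ contracts by the same factor in each window. Since $\Psi_0\le n(1+\alpha L)^{2a}\le ne^{4Ls}$,

$$\Pr[\Psi_K\ge\Theta]\le n\exp\Big(4Ls-\frac K{900L^2s^2}\Big)\le ne^{-Ls}\le\mu/4.$$

Let $X=2Ln/(\gamma\mu)\ge2$. We have $1/\beta=O(L^4s^5/\mu)$ and $s\le C_0X^2$. Thus $\Theta$ is bounded by a fixed polynomial in $C_0$ and $X$, and $\Theta\le X^{C_0}=e^{\gamma s}$ for large $C_0$.

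If the final $H_S$ has an eigenvalue below $-\gamma$, then $\Psi_K\ge(1+\alpha\gamma)^{2a}\ge e^{\gamma s}\ge\Theta$. This has probability at most $\mu/4$. ∎

### A.3 Convergence Proofs

**Proof of Theorem 1.** By Properties 2 and 3, the final active set is settled at $x$ with probability at least $1-\mu/4$. Hence $\mathbb E\,p(V\setminus S)\ge\nu(x)-\mu/4$, and Property 1 gives (4).

Summing (4) over $k$ phases bounds the average expected defect by $\mu/2+\Delta/(k\theta)$. Each phase has at most $\tau/\alpha$ rounds. The round count follows from $\tau=O(L^3s^4)$ and $1/\theta=O(L^5s^6)$. ∎

**Proof of Lemma 3.** The objective is coercive and depends only on the Gram matrix. So $F^*$ is attained by some $z^*$ in dimension $|V|$. If $z^*\ne0$, applying (5) at its longest vector gives $\varphi'\le1/2$ there. In either case, $\|z^*\|_\infty\le R$.

Below, all derivatives of $\ell_e$ and $\varphi$ are evaluated at $z$. For $w$ of any dimension, define

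$$\Gamma(w)=\frac1m\sum_{e=(u,v)}\big[\ell_e'\,w_u\cdot w_v+\varphi_u'|w_u|^2+\varphi_v'|w_v|^2\big].$$

Convexity of $\ell_e$ and $\varphi$ gives

$$F(z)-F^*\le\Gamma(z)-\Gamma(z^*). \tag{10}$$

Let $S$ be settled with $p(V\setminus S)=\nu=\nu(z)$. By (5), $\|\nabla F(z)\|_\infty\le38\lambda R$. Therefore

$$\Gamma(z)=\tfrac12\langle\nabla F(z),z\rangle\le\gamma R/2+19\lambda R^2\nu.$$

For $w$ of dimension $N$, direct differentiation gives

$$\langle w,\nabla^2F(z)w\rangle=2\Gamma(w)+\frac1m\sum_e\big[\ell_e''(w_u\cdot z_v+z_u\cdot w_v)^2+4\varphi_u''(w_u\cdot z_u)^2+4\varphi_v''(w_v\cdot z_v)^2\big].$$

Take $w_u=1_S(u)\,Gz_u^*$, where $G$ is an $N\times|V|$ matrix of independent centered Gaussians with variance $1/N$. Then $\mathbb E\,\Gamma(w)=\Gamma(1_Sz^*)$ and $\mathbb E\|w\|^2\le R^2$. Also $\mathbb E(w_u\cdot z_v)^2\le R^4/N$ for all $u,v$. Since $S$ is settled,

$$-\gamma R^2\le2\Gamma(1_Sz^*)+(4+48\lambda)R^4/N.$$

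At most a $2\nu$ fraction of the edges meets $V\setminus S$, so $|\Gamma(z^*)-\Gamma(1_Sz^*)|\le38\lambda R^2\nu$. Substituting in (10) gives

$$F(z)-F^*\le\gamma R^2+57\lambda R^2\nu+26\lambda R^4/N.$$

Setting $R=2B$ completes the proof. ∎

**Proof of Theorem 2.** Let $\kappa=228\lambda B^2$ and $g(x)=F(x)-F^*-416\lambda B^4/N-\varepsilon/2$. Lemma 3 says that $g(x)\le\kappa(\nu(x)-\mu/2)$. By Lemma 1 and (4),

$$\mathbb E[g(x')\mid x]\le(1-\theta/\kappa)\,g(x).$$

By (10), $g(z^0)\le38\lambda R^2\le\kappa$. Thus $\mathbb E g\le\varepsilon/2$ after $(\kappa/\theta)\ln(2\kappa/\varepsilon)$ or more phases. Each phase has at most $\tau/\alpha=O(L^9s^9/\mu)$ rounds, and $1/\theta=O(L^5s^6)$. This gives the stated round bound.

For the last claim, consider the concatenated embedding $(\sqrt{1-t}\,z^*,\sqrt t\,x)$. Its Gram matrix is affine in $t$, and optimality of $z^*$ makes the derivative of $F$ at $t=0$ nonnegative. Write $c_e=x_u\cdot x_v$ and $c_e^*=z_u^*\cdot z_v^*$. Subtracting that derivative and using convexity of $\varphi$ gives

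$$F(x)-F^*\ge\frac1m\sum_e\big[\ell_e(c_e)-\ell_e(c_e^*)-\ell_e'(c_e^*)(c_e-c_e^*)\big].$$

For Skip-gram, $0\le\ell_e''\le1/4$. Each bracket is therefore at least $2(\ell_e'(c_e)-\ell_e'(c_e^*))^2=2(\sigma(c_e)-\sigma(c_e^*))^2$. ∎

### A.4 Proofs for Section 5

**Proof of Corollary 1.** The program maximizes the edge average of $(1-z_u\cdot z_v)/2$ over unit vectors. Call its value $\mathrm{SDP}$, and note that $\mathrm{SDP}\ge1/2$. Apply Theorem 2 with $\ell_e(c)=c$, $B=1$, $\lambda=\varepsilon^{-2}$ and $N=\lceil416\varepsilon^{-3}\rceil$. This gives $\mathbb EF(x)\le1-2\,\mathrm{SDP}+2\varepsilon$.

Put $r_u=\max(1,|x_u|)$ and $\tilde x_u=x_u/r_u$. Since $t\le t^3/(3\varepsilon^2)+\varepsilon$ for $t\ge0$,

$$|x_u\cdot x_v-\tilde x_u\cdot\tilde x_v|\le r_ur_v-1\le\frac{(r_u^2-1)+(r_v^2-1)}2\le\varphi(|x_u|^2)+\varphi(|x_v|^2)+\varepsilon.$$

Append to each $\tilde x_u$ the coordinate $\pm(1-|\tilde x_u|^2)^{1/2}$, with independent random signs. This gives unit vectors with the same expected inner products. Their expected value is at least $\mathrm{SDP}-3\varepsilon/2\ge(1-3\varepsilon)\,\mathrm{SDP}$. ∎

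**Proof of Proposition 1.** We first construct a smooth periodic symmetric $2\times2$ matrix $C(t)$ for which the system

$$\dot Y=Y+q_1,\qquad\dot q=Ye_1+C(t)q\qquad(Y\in\mathbb R,\ q\in\mathbb R^2) \tag{11}$$

is exponentially stable.

One unit of time with $C=0$ multiplies $(Y,q_1)$ by $W=\exp\begin{pmatrix}1&1\\1&0\end{pmatrix}$, a symmetric matrix with positive entries. In the limit of short duration, a pulse of $C$ multiplies $q$ by any chosen positive definite matrix and leaves $Y$ fixed. Such a matrix can send a given vector to any vector at an acute angle to it. So three pulses can send $e_1$ to $-(W_{11}/W_{12})^2e_1$.

Let a period consist of a unit wait, these three pulses, another unit wait, and a pulse that multiplies $q$ by a small positive number. As that number and the pulse durations tend to zero, the period map tends to a map that annihilates the $Y$-axis and has its range in the $Y$-axis. This limit is nilpotent, so some smooth choice of $C$ has a period map of spectral radius below 1. Fix that choice.

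Write $v=(Y,q)$. Let $v^\top\Pi(t)v$ be the integral of $|v(\cdot)|^2$ along the solution of (11) started from $v$ at time $t$. Then $\Pi$ is smooth, periodic and positive definite, and this quadratic form has derivative $-|v|^2$ along solutions.

Now take variables $x\in\mathbb R^k$, $q\in\mathbb R^2$ and a clock $r\in\mathbb R$. With $Y=k^{-1/2}\sum_ix_i$, define

$$(k+3)F=\tfrac12|x|^2-Y^2-Yq_1-\tfrac12\chi(q)\,q^\top C(r)q-g(r)+\psi(q_1)+\sum_i\psi(x_i).$$

The auxiliary functions are smooth, with second and third derivatives bounded independently of $k$:

- $\chi$ is a fixed compactly supported function equal to 1 on the unit disc.
- $g(r)=r$ for $r\le k$, and $g\le k+1$ everywhere.
- $\psi=0$ on $[-1,1]$, and $\psi(t)\ge t^2-4$ everywhere.

Since $Y^2\le|x|^2$, we get $F\ge-O(1)$, while $F(0)=0$. The weighted gradient and Hessian of $F$ are the Euclidean ones of the right side. The Hessian is a bounded constant matrix, plus a diagonal part from $\psi$, plus a block in $(q,r)$. Hence (1) holds with an absolute constant $L$.

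Suppose that $|v|$ is small, all $|x_i|\le1$, and $r\le k$. One iteration then performs an Euler step of (11) at time $r$, with error $O(c\alpha)$. It advances $r$ by $\alpha(1+O(c+|v|^2))$. So $v^\top\Pi(r)v$ changes by

$$-\alpha|v|^2+\alpha\,O\big((\alpha+c+|v|^2)|v|^2+c|v|+c^2\big)\le-\tfrac\alpha2|v|^2+O(\alpha c^2).$$

Each coordinate $x_i-Y/\sqrt k$ is multiplied by $1-\alpha$ and perturbed by $O(c\alpha)$. For small $c$, induction shows that $|v|$ and all $|x_i|$ remain $O(c)$, and that $r$ advances by at most $2\alpha$ per step. This lasts for at least $k/(2\alpha)$ steps.

During this time, the $x$-block of the Hessian is $I-\frac2k\mathbf 1\mathbf 1^\top$. A set of weight above $7/8$ contains at least $3k/4$ of the $x$-nodes. Their indicator vector has Rayleigh quotient at most $-1/2$, so the set is not settled. ∎

**Proof of Proposition 2.** Use left nodes $u,a_1,\dots,a_N$ and right nodes $v,b_1,\dots,b_N$. For integers $k,M$ with $\ln M\ge2kN$, include three groups of edges:

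1. $M$ positive copies and one negative copy of each $(a_i,b_i)$.
2. $M$ positive and $M$ negative copies of each $(u,b_i)$ and each $(a_i,v)$.
3. $kNM$ positive copies of $(u,v)$.

Set $z_{a_i}=z_{b_i}=\sqrt{\ln M}\,e_i$ and $z_u=z_v=0$. The first group is at its global minimum. Two oppositely labeled edges with inner product $c$ have total loss $2\ln2+c^2/4+O(c^4)$. So near this model, the second group increases the total loss by at least $\frac15M\ln M\,(|z_u|^2+|z_v|^2)$. The third group decreases it by at most $\frac14kNM(|z_u|^2+|z_v|^2)$. The model is therefore a local minimum.

The third group contains at least a $k/(k+6)$ fraction of the edges, and each of them has loss $\ln2$. The embedding with $z_u=z_v=Be_1$ and all other vectors zero has loss $\ln(1+e^{-B^2})$ on that group and $\ln2$ elsewhere. Taking $k$ large proves both claims. ∎

**Proof of Proposition 3.** Let $D=\lceil625R^4\rceil$. For every $g$, there is a $D$-regular graph of girth at least $g$ on $D^{O(g)}$ nodes [15]. Its bipartite double cover has girth $\Omega(\log m/\log D)$.

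Draw independent uniform signs $\omega_u$ and set $y_{uv}=\omega_u\omega_v$. The one-dimensional embedding $\omega$ has loss $\ln(1+e^{-1})<0.32$. If the girth exceeds $2t+2$, the distance-$t$ neighborhood of each edge is a tree, on which the labels are independent and uniform. A $t$-local algorithm therefore has the same expected loss as it has when all labels are independent and uniform.

For independent labels, the maximal inequality for sub-Gaussian variables gives

$$\mathbb E\max_{\omega\in\{\pm1\}^V}\frac1m\sum_{(u,v)}y_{uv}\omega_u\omega_v\le\sqrt{\frac{2|V|\ln2}{m}}\le\frac2{\sqrt D}.$$

By Grothendieck's inequality [16], replacing the signs in a bipartite bilinear form by vectors of length at most 1 raises its maximum by a factor of at most 2. Since $\ell_e(c)\ge\ln2-y_ec/2$, the expected loss is at least $\ln2-2R^2/\sqrt D>0.6$. Some fixed choice of $\omega$ has at least this expected loss. ∎
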